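# NECESSARY AND SUFFICIENT CONDITIONS FOR LOCAL MAXIMIZERS OF THE INFORMATION DIVERGENCE FROM AN EXPONENTIAL FAMILY

Claude

*Autonomous unpublished manuscript*

Let $\mathcal E$ be an exponential family on a set of $N$ points, not dense in the probability simplex. Matúš found the first order necessary conditions for a probability measure to maximize the information divergence from $\mathcal E$. They are extended here to explicit conditions of every order, with no projectability assumption, and the condition of order $2^{9N^2}$ is proved to be necessary and sufficient for a local maximum. The strict second order condition characterizes quadratic growth and, for almost every reference measure, local maximality. For measures supported on $\dim\mathcal E+1$ points, local maximality is decided by a linear algebraic test that compares two covariances. With one point fewer, no order depending only on the dimension suffices and the decision is co-NP-hard.

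*Keywords:* Kullback–Leibler divergence, exponential family, information projection, higher order optimality conditions, quadratic growth, Łojasiewicz inequality, hierarchical models

*AMS Subject Classification:* 94A17, 62B10, 90C46, 14P15

## 1. INTRODUCTION

Fix a set $Z$ with $N$ elements, a strictly positive measure $\nu$ on $Z$ and a statistic $f\colon Z\to\mathbb R^d$. Let $\mathcal T$ be the space of the functions $z\mapsto\langle\vartheta,f(z)\rangle+c$. The probability measures (pm's) of the form $\nu e^v$, $v\in\mathcal T$, constitute an *exponential family* $\mathcal E$ of dimension $\dim\mathcal T-1$. With $D(P\|Q)=\sum_z P(z)\ln\frac{P(z)}{Q(z)}$, the divergence of a pm $P$ from the family is
$$D(P\|\mathcal E)=\inf_{Q\in\mathcal E}D(P\|Q).$$
Over the closure $cl(\mathcal E)$ the infimum is attained at a unique pm $\Pi=\Pi_P$, the *generalized rI-projection* of $P$. If $\Pi\in\mathcal E$ then $P$ is called *projectable*.

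The problem of maximizing $D(\cdot\|\mathcal E)$ was posed by Ay [3], motivated by infomax principles. Denote the supports of $P$ and $\Pi$ by $S$ and $X$, put $Y=Z\setminus X$, and write $Q^A$ for a pm $Q$ conditioned on a set $A$. Matúš [9, Theorem 5.1] proved that a maximizer $P$ satisfies
$$P=\Pi^S\quad\text{and}\quad 1_Y\in\mathcal T, \tag{1}$$
and, when $Y$ is nonempty, also
$$D(P\|\mathcal E)\geqslant\max\{D(R\|\mathcal E^\Pi)\colon R\text{ a pm on }Y\} \tag{2}$$
where $\mathcal E^\Pi=\{Q^Y\colon Q\in\mathcal E,\ Q^X=\Pi\}$. For nonempty $Y$, the second part of (1) says that $f(X)$ and $f(Y)$ lie in two different parallel hyperplanes. These conditions express that no directional derivative is positive. They are not sufficient.

Rauh [14] and Matúš and Rauh [12] transferred the problem, its local maximizers and its first order conditions to an explicit function on the orthogonal complement of $\mathcal T$. The algorithms of [1, 14] and the extension to Bregman divergences [16] rest on first order conditions as well. The boundary behaviour of exponential families is analysed further in [10]. Maximizers have been determined for special families, see for example [1, 4, 11, 14]. To the author's knowledge, no condition of finite order has been shown to characterize the local maximizers for a general family.

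The main result, Theorem 5.1, gives such a characterization. It places (1)–(2) at the start of an explicit sequence of conditions, one for each order, and shows that the sequence becomes sufficient at an order depending only on $N$. It covers non-projectable pm's, including those with equality in (2). Only local maximality is characterized; for global maximizers the conditions are necessary.

It is assumed throughout that $\mathcal T\neq\mathbb R^Z$, since otherwise $D(\cdot\|\mathcal E)$ vanishes identically.

Section 2 collects notation and the quoted results. Section 3 studies a homogeneous version of Rauh's function, and Section 4 compares its growth with that of $D(\cdot\|\mathcal E)$. Section 5 contains the main theorem and three complements. Order two suffices for almost all $\nu$ (Proposition 5.5). Order four suffices when $|S|=\dim\mathcal E+1$ (Theorem 5.6), which lowers the known support bound for hierarchical models with at least two maximal interactions. When $|S|=\dim\mathcal E$, the local maximum problem of any polynomial can occur (Theorem 5.9). The proof of the key Theorem 3.2 occupies Section 6.

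## 2. PRELIMINARIES

Let $\mathcal N=\mathcal T^\perp\subseteq\mathbb R^Z$. For $x\in\mathbb R^Z$, the support is $\mathsf s(x)$, the positive and negative parts are $x^+$ and $x^-$, the Euclidean norm is $\|x\|$, and $x(A)=\sum_{z\in A}x(z)$. Operations on functions are pointwise, the argument $z$ is often omitted in sums, and $0\ln0=0$.

Consider a real function $\phi$ on a subset of a Euclidean space. A point $y_0$ is a *maximizer of order* $k\geqslant1$ if
$$\phi(y)\leqslant\phi(y_0)+o(\|y-y_0\|^k),\qquad y\to y_0 .$$
It is a *strong maximizer* if $\phi(y)\leqslant\phi(y_0)-c\|y-y_0\|^2$ near $y_0$ for some $c>0$. Strong maximizers are local maximizers, and local maximizers are maximizers of all orders.

**Fact 2.1.** [9, Section 2] The pm $\Pi_Q$ is the unique element of $cl(\mathcal E)$ with $Q-\Pi_Q\in\mathcal N$. Its support contains $\mathsf s(Q)$, on this support it equals $\nu e^v$ for some $v\in\mathcal T$, and
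$$D(Q\|\mathcal E)=D(Q\|\Pi_Q)=D(Q\|\nu)-D(\Pi_Q\|\nu).$$

Since $\mathcal N\neq\{0\}$, the uniqueness shows that $cl(\mathcal E)$ has no interior point in the simplex. Hence it contains no local maximizer of $D(\cdot\|\mathcal E)$.

**Fact 2.2.** [9, Theorem 4.1] If $R$ is a pm with $\mathsf s(R)\subseteq\mathsf s(P)$, then the two-sided derivative of $D(\cdot\|\mathcal E)$ at $P$ in the direction $R-P$ is $\sum_{\mathsf s(P)}(R-P)\ln(P/\Pi_P)$. Consequently, a maximizer of order one satisfies $P=\Pi_P^{\mathsf s(P)}$.

**Fact 2.3.** (Alexandrov [2]) A finite convex function on $\mathbb R^n$ has a second order Taylor expansion at almost every point.

**Fact 2.4.** (Curve selection [8]) Let a set be defined near $y_0\in\mathbb R^n$ by finitely many real analytic equations and strict inequalities. If $y_0$ is in its closure, then there is a real analytic arc $\gamma$ with $\gamma(0)=y_0$ and $\gamma(s)$ in the set for all small $s>0$.

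The last fact is Gabrielov's bound on the multiplicity of a Pfaffian intersection, with all degrees replaced by a common upper bound $\Delta\geqslant1$.

**Fact 2.5.** [7, Theorem 2.1] Let $\phi_1,\dots,\phi_r$ be holomorphic near $y_0\in\mathbb C^n$, each first partial derivative of $\phi_i$ being a polynomial of degree at most $\Delta$ in $y,\phi_1,\dots,\phi_i$. Let $F_1,\dots,F_n$ be polynomials of degree at most $\Delta$ in $y,\phi_1,\dots,\phi_r$, with coefficients analytic in a parameter $\varepsilon$. Then the number of isolated solutions of $F_1=\dots=F_n=0$, for fixed small $\varepsilon\neq0$, that converge to $y_0$ as $\varepsilon\to0$ is at most $2^{r(r-1)/2}\Delta^n(2n\Delta)^r$.

It is not required here that $y_0$ be an isolated solution for $\varepsilon=0$.

## 3. A HOMOGENEOUS FUNCTION ON THE NORMAL SPACE

In this section, $\mathcal N$ may be any subspace of $\mathbb R^Z$ orthogonal to the constants, $\mathcal T=\mathcal N^\perp$, and $\beta$ is any real number. For $x\in\mathcal N$ let
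$$\overline D(x)=\sum_Z x\ln\frac{|x|}{\nu},\qquad G(x)=\overline D(x)-\beta\,x^+(Z).$$
The function $\overline D$ was introduced in [14]. Both functions are continuous, and they are positively homogeneous because $x(Z)=0$.

Given a nonzero $u\in\mathcal N$, put $X=\mathsf s(u)$ and $Y=Z\setminus X$, and define on $X$
$$\ell=\ln\frac{|u|}{\nu}-\beta\,1_{\{u>0\}} .$$

**Lemma 3.1.** (a) Suppose that $1_Y\in\mathcal T$ and that $\ell$ is the restriction of some $v\in\mathcal T$. Then every $x\in\mathcal N$ with $x/u>0$ on $X$ satisfies
$$G(x)=\sum_X x\ln\frac xu+\kappa(x)\qquad\text{where}\quad\kappa(x)=\sum_Y x\ln\frac{|x|}{\nu e^v}-\beta\,x^+(Y). \tag{3}$$
In particular $G(u)=0$. The function $\kappa$ is continuous and positively homogeneous on $\mathcal N$.

(b) If $u$ is a maximizer of $G$ of order one, then the assumptions of (a) hold and $\kappa\leqslant0$ on $\mathcal N$.

Part (b) is a form of the first order conditions in [12, 14], see also [15, Proposition 11].

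*Proof.* (a) The points of $X$ contribute $\sum_Xx\ln(x/u)+\sum_Xx\ell$ to $G(x)$, and $\sum_Xx\ell=-\sum_Yxv$ by orthogonality. Homogeneity follows from $x(Y)=0$.

(b) For $w\in\mathcal N$ and $\varepsilon\downarrow0$,
$$G(u+\varepsilon w)=G(u)+w(Y)\,\varepsilon\ln\varepsilon+O(\varepsilon).$$
Applied to $w$ and $-w$, this forces $w(Y)=0$. Thus $1_Y\in\mathcal T$. If $\mathsf s(w)\subseteq X$, the two-sided derivative of $G$ at $u$ in the direction $w$ is $\sum_Xw\ell$, and it must vanish. The orthogonal complement in $\mathbb R^X$ of the space of these $w$ is $\mathcal T|_X$, so $\ell\in\mathcal T|_X$. Finally, (3) and $w(X)=0$ give $G(u+\varepsilon w)=\varepsilon\kappa(w)+O(\varepsilon^2)$ for each $w\in\mathcal N$, whence $\kappa(w)\leqslant0$. □

When $Y\neq\emptyset$, the function $G$ need not be differentiable at $u$. Nevertheless, a failure of local maximality always shows up at a bounded order.

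**Theorem 3.2.** A nonzero $u\in\mathcal N$ is a local maximizer of $G$ if and only if it is a maximizer of order $L=2^{9N^2}$.

The proof is given in Section 6 and uses nothing from Sections 4 and 5.

## 4. THE GROWTH OF $D(\cdot\|\mathcal E)$

Let $\Sigma=\{x\in\mathcal N\colon x^+(Z)=1\}$ and $\sigma(b)=\ln(1+e^b)$. If $H(t)=-t\ln t-(1-t)\ln(1-t)$, then $tb+H(t)\leqslant\sigma(b)$ for $0<t<1$, with equality at $t=\sigma'(b)$.

The inequalities obtained by dropping the last terms in the next lemma are known from [12, 14]. These terms are needed here for strong maximizers.

**Lemma 4.1.** (a) If $x\in\Sigma$, $t=\sigma'(\overline D(x))$ and $R=x^+-tx$, then
$$D(x^+\|\mathcal E)=\sigma(\overline D(x))+D(R\|\mathcal E).$$
(b) If a pm $Q$ is not in $cl(\mathcal E)$ and $Q-\Pi_Q=tx$ with $t>0$ and $x\in\Sigma$, then
$$D(Q\|\mathcal E)\leqslant\sigma(\overline D(x))-tD(x^+\|Q).$$

*Proof.* (a) The pm's $x^+$ and $R=(1-t)x^++tx^-$ have the same projection. By Fact 2.1, their divergences from $\mathcal E$ differ by $D(x^+\|\nu)-D(R\|\nu)=t\overline D(x)+H(t)$.

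(b) Since $\mathsf s(Q)\subseteq\mathsf s(\Pi_Q)$, one has $t<1$. Define a pm $J$ by $(1-t)J=\min\{Q,\Pi_Q\}$. Then $Q=tx^++(1-t)J$ and $\Pi_Q=tx^-+(1-t)J$. The first equality gives
$$D(Q\|\Pi_Q)=t\big[D(x^+\|\Pi_Q)-D(x^+\|Q)\big]+(1-t)\big[D(J\|\Pi_Q)-D(J\|Q)\big].$$
The second gives $D(x^-\|\Pi_Q)\leqslant-\ln t$ and $D(J\|\Pi_Q)\leqslant-\ln(1-t)$. By Fact 2.1, $D(x^+\|\Pi_Q)=\overline D(x)+D(x^-\|\Pi_Q)$. Hence $D(Q\|\Pi_Q)\leqslant t\overline D(x)+H(t)-tD(x^+\|Q)$. □

The sign argument in the next proof is familiar from bounds on scaled projections [17].

**Lemma 4.2.** The mapping $Q\mapsto\Pi_Q$ is Lipschitz.

*Proof.* For $v\in\mathcal T$, consider the closed cone of all $w$ with $wv\geqslant0$ and $\mathsf s(w)\subseteq\mathsf s(v)$. It meets $\mathcal N$ only in $0$, and there are finitely many such cones. By compactness, $\|w\|\leqslant c\operatorname{dist}(w,\mathcal N)$ on their union for some $c$. If $Q',Q''\in\mathcal E$, then $Q'-Q''$ lies in the cone of $v=\ln(Q'/Q'')$. The inequality therefore holds for differences of elements of $\mathcal E$, and by continuity for differences of elements of $cl(\mathcal E)$. It remains to note that $\operatorname{dist}(\Pi_Q-\Pi_R,\mathcal N)\leqslant\|Q-R\|$. □

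Suppose now that $P\notin cl(\mathcal E)$ and $P=\Pi^S$. Put
$$T=X\setminus S,\qquad\lambda=\Pi(S),\qquad u=P-\Pi^T,\qquad\beta=\ln\frac{1-\lambda}{\lambda}. \tag{4}$$
Then $0<\lambda<1$ and $P-\Pi=(1-\lambda)u$. Hence $u\in\Sigma$, $u^+=P$ and $\mathsf s(u)=X$. By Fact 2.1, $\overline D(u)=\beta$ and $D(P\|\mathcal E)=-\ln\lambda=\sigma(\beta)$. Let $G$ be defined with this $\beta$, and let $\mathcal N_0=\{w\in\mathcal N\colon w(S)=0\}$.

**Theorem 4.3.** Under these assumptions, $P$ is a local maximizer of $D(\cdot\|\mathcal E)$, or a maximizer of order $k$, if and only if $u$ has the same property for $G$ on $\mathcal N$. It is a strong maximizer if and only if $u$ is a strong maximizer of $G$ on $u+\mathcal N_0$.

For local maximizers this is due to Matúš and Rauh [12], see [15, Theorem 9].

*Proof.* The radial projections $x\mapsto x/x^+(Z)$ and $x\mapsto x/x(S)$ are Lipschitz near $u$ in $\mathcal N$. They are mutually inverse between neighbourhoods of $u$ in $u+\mathcal N_0$ and in $\Sigma$. The function $G$ is homogeneous, vanishes at $u$, and equals $\overline D-\beta$ on $\Sigma$. As $\sigma$ is smooth with a positive derivative, it suffices to compare the three properties of $P$ with those of $u$ for $\sigma\circ\overline D$ on $\Sigma$.

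Let $x\in\Sigma$ be close to $u$. Then $\|x^+-P\|\leqslant\|x-u\|$, so Lemma 4.1(a) carries local maximality and maximality of order $k$ from $P$ to $u$. In the notation of that lemma, $t$ is close to $1-\lambda$ and
$$tx-(1-\lambda)u=(x^+-P)-(R-\Pi_R)-(\Pi_{x^+}-\Pi).$$
Radial projection and Lemma 4.2 give $\|x-u\|=O(\|x^+-P\|+\|R-\Pi_R\|)$. By the Pinsker inequality, $D(R\|\mathcal E)\geqslant\frac12\|R-\Pi_R\|^2$. Thus strong maximality is carried over as well.

Conversely, let $Q$ be close to $P$, and let $t$ and $x$ be as in Lemma 4.1(b). By Lemma 4.2, $t$ is close to $1-\lambda$ and $\|x-u\|=O(\|Q-P\|)$. Hence the first two properties pass from $u$ to $P$. So does the third, because $D(x^+\|Q)\geqslant\frac12\|x^+-Q\|^2$ and $\|Q-P\|\leqslant\|Q-x^+\|+\|x-u\|$. □

## 5. OPTIMALITY CONDITIONS

In this section, maximizers are those of $D(\cdot\|\mathcal E)$ unless another function is named. For $P\notin cl(\mathcal E)$ satisfying (1), keep the notation (4) and choose $v\in\mathcal T$ with $\Pi=\nu e^v$ on $X$. For $w\in\mathcal N$ and $j\geqslant2$ put
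$$\kappa(w)=\sum_{z\in Y}w(z)\ln\frac{|w(z)|}{\nu(z)e^{v(z)}}-\beta\,w^+(Y),\qquad M_j(w)=\sum_{z\in X}\frac{w(z)^j}{u(z)^{j-1}} .$$
The function $\kappa$ does not depend on the choice of $v$, and it vanishes if $P$ is projectable. The first of the forms $M_j$ is
$$M_2(w)=\sum_{z\in S}\frac{w(z)^2}{P(z)}-\sum_{z\in T}\frac{w(z)^2}{\Pi^T(z)} .$$

**Theorem 5.1.** Let $P\notin cl(\mathcal E)$.

(i) $P$ is a maximizer of order $k$ if and only if (1) holds and
$$\kappa(w)+\sum_{j=2}^k\frac{(-1)^j}{j(j-1)}\,M_j(w)\leqslant o(\|w\|^k),\qquad w\in\mathcal N,\ w\to0. \tag{$C_k$}$$

(ii) $P$ is a local maximizer if and only if (1) and $(C_L)$ hold, where $L=2^{9N^2}$.

(iii) $P$ is a maximizer of order two if and only if (1) holds, $\kappa\leqslant0$ on $\mathcal N$, and $M_2(w)\leqslant0$ for all $w\in\mathcal N$ with $\kappa(w)=0$. In particular, every local maximizer satisfies these conditions.

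(iv) $P$ is a strong maximizer if and only if (1) holds, $\kappa\leqslant0$ on $\mathcal N$, and $M_2(w)<0$ for all nonzero $w\in\mathcal N_0$ with $\kappa(w)=0$.

*Proof.* Each of the four properties implies that $P$ is a maximizer of order one. Then (1) follows from Fact 2.2, Theorem 4.3 and Lemma 3.1(b). So assume (1).

By (4), the function $\ell$ of Section 3 equals $v-\ln(1-\lambda)$ on both $S$ and $T$. The additive constant does not affect $\kappa$, since $w(Y)=0$ on $\mathcal N$. Apply (3), expand $(1+g)\ln(1+g)$ at $g=w/u$, and use $w(X)=0$. For small $w\in\mathcal N$ this gives
$$G(u+w)=\kappa(w)+\sum_{j\geqslant2}\frac{(-1)^j}{j(j-1)}\,M_j(w). \tag{5}$$
Now (i) follows from Theorem 4.3, and (ii) from (i) and Theorems 3.2 and 4.3.

By homogeneity, $(C_1)$ means $\kappa\leqslant0$. Assume this, and let $V$ be $\mathcal N$ or $\mathcal N_0$. For unit vectors $e\in V$ and small $\varepsilon>0$, uniformly in $e$,
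$$\varepsilon^{-2}G(u+\varepsilon e)=\varepsilon^{-1}\kappa(e)+\tfrac12M_2(e)+O(\varepsilon).$$
Let $\varepsilon_n\downarrow0$ and $e_n\to e$. The right-hand side tends to $-\infty$ if $\kappa(e)<0$. If $\kappa(e)=0$, its upper limit is at most $\frac12M_2(e)$, with equality for $e_n=e$. By compactness,
$$\limsup_{w\to0,\ w\in V}\frac{G(u+w)}{\|w\|^2}=\max\big\{\tfrac12M_2(e)\colon e\in V,\ \|e\|=1,\ \kappa(e)=0\big\},$$
where the maximum of the empty set is $-\infty$. With Theorem 4.3, this proves (iii) and (iv). □

**Remark 5.2.** The case $k=1$ is the theorem of Matúš. Indeed, under (1) and for $Y\neq\emptyset$, the family $\mathcal E^\Pi$ has the reference measure $\nu e^v|_Y$ and the normal space $\mathcal N|_Y$. Lemma 4.1 applied to $\mathcal E^\Pi$ shows that (2) is equivalent to $\kappa\leqslant0$. It also shows that (2) is strict exactly when $\kappa(w)<0$ for all $w\in\mathcal N$ not vanishing on $Y$. Parts (iii) and (iv) have the customary form of second order conditions on a critical cone [5].

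**Remark 5.3.** If $P$ is projectable or (2) holds strictly, it suffices in (ii) to test $(C_L)$ on the vectors $w$ that vanish on $Y$. This is because the construction in Lemma 6.1 then stops at its first stage. The condition is then a statement about one polynomial. It can be decided by quantifier elimination when $f$, $P$ and $\Pi$ have algebraic entries.

**Example 5.4.** In case of equality in (2), the remaining vectors $w$ cannot be ignored. Let $Z$ consist of $(-1,0)$, $(1,0)$, $(0,0)$, $(1,1)$, $(-1,1)$, let $f$ be the identity and let $\nu=(1,1,2,1,1)$. For $P=(\frac12,\frac12,0,0,0)$ one finds $\Pi=(\frac14,\frac14,\frac12,0,0)$ and $\beta=0$. The space $\mathcal N$ is spanned by $u=(\frac12,\frac12,-1,0,0)$ and $w=(1,-1,0,1,-1)$, and $\kappa\equiv0$. Thus (1) and (2) hold. By (iv), $P$ is a strong maximizer for the family restricted to the first three points. However, $M_2(w)=4$, so $P$ is not a local maximizer for $\mathcal E$.

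The gap between (iii) and (iv) is exceptional. The next assertion is an instance of the known principle that generic linear perturbations produce quadratic growth, compare [6].

**Proposition 5.5.** Fix $f$. For Lebesgue almost all $\nu$, the local maximizers are exactly the pm's outside $cl(\mathcal E)$ that satisfy the conditions in Theorem 5.1(iv).

*Proof.* The set $\Sigma$ does not depend on $\nu$. For each closed ball $C$ that meets $\Sigma$ and has a rational centre and radius, consider the convex function
$$\varphi_C(\theta)=\max_{x\in\Sigma\cap C}\Big[\sum_Zx\ln|x|-\langle\theta,x\rangle\Big],\qquad\theta\in\mathbb R^Z .$$
By Fact 2.3, for almost all $\nu$ each $\varphi_C$ has a second order expansion at $\theta=\ln\nu$. Let $P$ be a local maximizer for such $\nu$. By Theorem 4.3, $u$ maximizes $\overline D$ on $\Sigma\cap C$ for some $C$ having $u$ in its interior. Then $-u$ is a subgradient of $\varphi_C$ at $\theta$, hence the gradient. Therefore, for some $c>0$, all small $h$ and all $x\in\Sigma\cap C$,
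$$\overline D(x)-\langle h,x\rangle\leqslant\varphi_C(\theta+h)\leqslant\overline D(u)-\langle h,u\rangle+c\|h\|^2 .$$
The choice $h=(u-x)/2c$ gives $\overline D(x)\leqslant\overline D(u)-\|x-u\|^2/4c$ for $x$ near $u$. By the proof of Theorem 4.3, $P$ is a strong maximizer. The converse holds for all $\nu$. □

A nonzero $w\in\mathcal N$ supported by $S$ has $\kappa(w)=0$ and $M_2(w)>0$. Hence, for a maximizer of order two outside $cl(\mathcal E)$, the points $f(z)$, $z\in S$, are affinely independent. This recovers the bound $|S|\leqslant\dim\mathcal E+1$ of [3, 11]. When the bound is attained, the degenerate cases can be settled completely, for every $\nu$.

**Theorem 5.6.** If $P\notin cl(\mathcal E)$ and $|S|=\dim\mathcal E+1$, then the following are equivalent.

(a) $P$ is a local maximizer.

(b) $P$ is a maximizer of order four.

(c) The points $f(z)$, $z\in S$, are affinely independent, $P=\Pi^S$,
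$$\operatorname{Var}_\Pi v\leqslant\operatorname{Var}_Pv,\qquad v\in\mathcal T, \tag{6}$$
and the set $K$ of those $v\in\mathcal T$ that give equality in (6) is closed under pointwise multiplication.

*Proof.* Each of the three statements implies the affine independence and $P=\Pi^S$, so assume both. Restriction to $S$ is then a bijection of $\mathcal T$ onto $\mathbb R^S$. The $P$-mean of $f$ lies in the relative interior of the convex hull of $f(Z)$, whence $X=Z$.

Write $[g]=\sum_Zug$. The bilinear form $[gh]$ is nondegenerate on $\mathbb R^Z$, and $U=\{g\colon ug\in\mathcal N\}$ is the orthogonal complement of $\mathcal T$ for this form. By (3) and (5), for small $g\in U$,
$$G(u(1+g))=[(1+g)\ln(1+g)]=\tfrac12[g^2]-\tfrac16[g^3]+\tfrac1{12}[g^4]+O(\|g\|^5). \tag{7}$$

Define $A\colon L^2(P)\to L^2(\Pi^T)$ by $A(v|_S)=v|_T$, $v\in\mathcal T$. Then $g\in U$ if and only if $g|_S=A^*(g|_T)$. In particular, every function on $T$ extends to an element of $U$. For $v\in\mathcal T$,
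$$\operatorname{Var}_Pv-\operatorname{Var}_\Pi v=(1-\lambda)[v^2].$$
Thus (6) says that $\|A\|\leqslant1$, while $[g^2]\leqslant0$ on $U$ says that $\|A^*\|\leqslant1$. The two conditions are equivalent. When they hold, the Cauchy–Schwarz inequality shows that an element $g$ of $\mathcal T$ or of $U$ with $[g^2]=0$ is orthogonal to that whole space. Hence
$$K=\mathcal T\cap U=\{g\in U\colon[g^2]=0\}. \tag{8}$$

Clearly (a) implies (b). Assume (b). By (7), $[g^2]\leqslant0$ on $U$, so (6) and (8) hold. Given $g\in K$, let $h\in U$ agree with $g^2$ on $T$, and put $r=g^2-h$. Since $[g^2]=[gh]=0$, substituting $\varepsilon g+\frac13\varepsilon^2h$ in (7) yields
$$-\tfrac16[g^3]\,\varepsilon^3+\Big(\tfrac1{18}[h^2]-\tfrac16[g^2h]+\tfrac1{12}[g^4]\Big)\varepsilon^4+O(|\varepsilon|^5).$$
Both signs of $\varepsilon$ are allowed, so $[g^3]=0$ and the coefficient of $\varepsilon^4$ is not positive. On inserting $g^2=h+r$, the terms $[hr]$ cancel and this coefficient becomes
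$$-\tfrac1{36}[h^2]+\tfrac1{12}[r^2].$$
Here $[h^2]\leqslant0$, and $[r^2]=\sum_SPr^2$ because $r$ vanishes on $T$. It follows that $r=0$ and $[h^2]=0$. Therefore $g^2=h\in K$, and polarization gives (c).

Assume (c). Then $K$ is an algebra containing the constants, so it consists of all functions constant on the blocks of some partition of $Z$. Let $U'$ be a complement of $K$ in $U$. By (8), the form $[g^2]$ is negative definite on $U'$. Each $x\in\mathcal N$ near $u$ equals $u(a+g)$ with $a\in K$ near $1$ and $g\in U'$ near $0$. Since $\ln a\in K\subseteq\mathcal T$, one has $[(a+g)\ln a]=0$. Also $[g]=0$. Hence
$$G(x)=\big[(a+g)\ln(1+g/a)\big]=\tfrac12[g^2]+O\big(\|a-1\|\,\|g\|^2+\|g\|^3\big)\leqslant0 .$$
Theorem 4.3 gives (a). □

**Corollary 5.7.** If $\mathcal T$ is spanned by indicator functions and is not closed under multiplication, then every local maximizer satisfies $|S|\leqslant\dim\mathcal E$.

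*Proof.* Otherwise Theorem 5.6 applies. An indicator function in $\mathcal T$ has the same mean under $P$ and $\Pi$, and therefore the same variance. As $K$ is a linear space by (8), $K=\mathcal T$, contradicting (c). □

The corollary covers all hierarchical models of nonconstant variables with at least two maximal interaction sets. For them it improves the bound $\dim\mathcal E+1$ of [3, 11], see also [18]. Equality occurs for the independence model of two bits.

**Example 5.8.** Order four cannot be lowered in Theorem 5.6. Take the binomial family on $\{0,\dots,4\}$ and let $P$ be uniform on $\{1,3\}$. Then $\Pi=\frac1{16}(1,4,6,4,1)$, and $u=\frac18(-1,4,-6,4,-1)$ annihilates all polynomials of degree at most three. Hence $K=\mathcal T$, which is not an algebra, and $P$ is not a local maximizer. On the other hand, $[g^3]=0$ on $K$. If $g'$ is the component of $g\in U$ in $U'$, then (7) is at most $-c\|g'\|^2+O(\|g'\|\,\|g\|^2+\|g\|^4)$ with $c>0$, and so at most $O(\|g\|^4)$. Thus $P$ is a maximizer of order three.

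The rigidity in Theorem 5.6 disappears when the support is smaller by one point.

**Theorem 5.9.** Let $d,m\geqslant2$, and let $p$ be a real polynomial of degree at most $m$ in $d-1$ variables, without constant and linear terms. There are a $d$-dimensional family $\mathcal E$ with an integer statistic on $\binom{m+d-1}{m}+d+1$ points and a projectable $P\notin cl(\mathcal E)$ with $|S|=d$, satisfying (1), with the following property. The pm $P$ is a local maximizer, or a maximizer of order $k$, if and only if $0$ has the same property for $p$.

*Proof.* Let $a=(\frac1d,\dots,\frac1d)$. Let $\tilde p$ be the form of degree $m$ on $\mathbb R^d$ that equals $p(q_1-\frac1d,\dots,q_{d-1}-\frac1d)$ when $\sum q_i=1$. By Euler's identity, $\tilde p$ vanishes at $a$ together with its gradient. Choose $\delta>0$ so small that all coefficients of
$$B(q)=(q_1+\dots+q_d)^m+\delta\tilde p(q)=\sum_{|\alpha|=m}b_\alpha q^\alpha$$
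are positive. For a positive probability vector $q$, let $R_q(\alpha)=b_\alpha q^\alpha/B(q)$. Then $B(a)=1$ and $R_a$ has the mean $ma$.

Let $Z\subset\mathbb Z^d$ consist of $0$, the unit vectors $e_i$ and the multi-indices $\alpha$ with $|\alpha|=m$. Let $f$ be the identity, and put $\nu(0)=m-1$, $\nu(e_i)=m$ and $\nu(\alpha)=b_\alpha$. Let $P$ be uniform on the unit vectors. The pm $z\mapsto\nu(z)a^z/2m$ belongs to $\mathcal E$ and has the mean $a$, so it equals $\Pi$. Hence (1) holds, $\lambda=\frac12$ and $\beta=0$.

An element $x$ of $\Sigma$ near $u$ is given by $x(e_i)=q_i$, $x(0)=-\frac{m-1}m$ and $x(\alpha)=-\frac1mR(\alpha)$, where $R$ is any pm near $R_a$ and $mq$ is its mean. For every positive probability vector $q'$,
$$m\overline D(x)=m\sum_iq_i\ln q_i-\sum_\alpha R(\alpha)\ln\frac{R(\alpha)}{b_\alpha}=\ln B(q')+mD(q\|q')-D(R\|R_{q'}).$$
Given $x$, the choice $q'=q$ shows that $m\overline D(x)\leqslant\ln(1+\delta\tilde p(q))$, and here $\|q-a\|\leqslant\|x-u\|$. Given $q'$ near $a$, the choice $R=R_{q'}$ produces $x$ with $m\overline D(x)\geqslant\ln(1+\delta\tilde p(q'))$ and $\|x-u\|=O(\|q'-a\|)$. The assertion follows from Theorem 4.3 and the homogeneity of $G$. □

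**Corollary 5.10.** The following holds already for projectable pm's outside $cl(\mathcal E)$ with $|S|=\dim\mathcal E$.

(a) For each $k$, some two-dimensional family has a maximizer of order $k$ that is not a local maximizer.

(b) For each $n\geqslant 1$, some family on $N=\binom{n+4}4+n+2$ points has a maximizer of order $2^n$ that is not a local maximizer. Hence no polynomial in $N$ can replace $L$ in Theorem 5.1.

(c) Deciding local maximality from rational $f$, $\nu$ and $P$ is co-NP-hard.

*Proof.* For (a), take $p(t)=t^{k+1}$.

For (b), take $m=4$ and $p=t_1t_n^2-\sum_{i<n}r_i^2$ with $r_i=t_{i+1}-t_i^2$. Where all $r_i$ vanish, $p=t_1^{2^n+1}$, so $0$ is not a local maximizer. Near $0$ one has $t_n=t_1^{2^{n-1}}+O(\sum|r_i|)$, whence $p\leqslant2|t_1|^{2^n+1}$.

For (c), the origin is a local maximizer of $-\sum c_{ij}t_i^2t_j^2$ if and only if the matrix $(c_{ij})$ is copositive. Copositivity of integer matrices is co-NP-complete [13]. For $m=4$, the construction above yields rational data in polynomial time. □

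The least order that suffices for all families on $N$ points is not determined here.

## 6. PROOF OF THEOREM 3.2

The setting is that of Section 3. The first lemma replaces $G$ by an analytic function. It iterates the first order conditions on smaller and smaller sets. Such a passage to $Y$ is noted in [9, Remark 5.3] and is used for another purpose in [15, Lemma 22].

**Lemma 6.1.** Let $u\neq0$ be a maximizer of $G$ of order one but not a local maximizer. Then there are $n\leqslant N$, a polynomial mapping $x\colon\mathbb R^n\to\mathcal N$ with $x(0)=u$, and polynomials $q_z$ with $q_z(0)=1$, all of degree at most $N$, such that near the origin
$$G(x(y))=\sum_{z\in Z}x(y)(z)\,\ln q_z(y). \tag{9}$$
Moreover, this function takes positive values arbitrarily close to the origin.

*Proof.* A *stage* $k\geqslant0$ consists of the following data:

- disjoint nonempty sets $X_0=\mathsf s(u),X_1,\dots,X_k$ whose indicators belong to $\mathcal T$, with union $W$ and $Y=Z\setminus W$;
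- a nowhere vanishing function $a$ on $W$ that equals $u$ on $X_0$, and a strictly positive measure $\nu'$ on $Y$;
- a sequence $x_i\in\mathcal N$ with $G(x_i)>0$, and positive numbers $\varepsilon_{0,i}=1,\varepsilon_{1,i},\dots,\varepsilon_{k,i}$.

Two requirements are imposed. First, as $i\to\infty$,
$$x_i/\varepsilon_{j,i}\to a\ \text{ on }X_j\ \ (j\leqslant k),\qquad\varepsilon_{j+1,i}=o(\varepsilon_{j,i})\ \ (j<k),\qquad\|x_i|_Y\|=o(\varepsilon_{k,i}). \tag{10}$$
Second, the function $\kappa(x)=\sum_Yx\ln(|x|/\nu')-\beta x^+(Y)$ is nonpositive on $\mathcal N$, and
$$G(x)=\sum_Wx\ln\frac xa+\kappa(x)\qquad\text{for }x\in\mathcal N\text{ with }x/a>0\text{ on }W. \tag{11}$$

Stage $0$ exists by Lemma 3.1 and the assumption on $u$. It will be shown that there is a stage in which all $x_i$ vanish on $Y$.

If infinitely many $x_i$ vanish on $Y$, pass to them. Otherwise, pass to a subsequence along which $\delta_i=\|x_i|_Y\|$ is positive and $x_i|_Y/\delta_i$ converges to a nonzero $b\in\mathcal N|_Y$. Regard $\kappa$ as a function on $\mathcal N|_Y$. This space is orthogonal to the constants, so $\kappa$ is a function of the same kind as $G$.

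Suppose that $\kappa(b)=0$. Then $b$ maximizes $\kappa$, and Lemma 3.1 applies to $\mathcal N|_Y$, $\nu'$ and $b$. It shows that $x(\mathsf s(b))=0$ for all $x\in\mathcal N$, and it splits $\kappa$ as in (3), with a nonpositive remainder. Stage $k+1$ is obtained by setting $X_{k+1}=\mathsf s(b)$, $a=b$ on this set, and $\varepsilon_{k+1,i}=\delta_i$. Since $W$ grows, this case can occur only finitely many times.

Suppose that $\kappa(b)<0$. A linear right inverse of the restriction $\mathcal N\to\mathcal N|_Y$ provides $w_i\in\mathcal N$ that agree with $x_i$ on $Y$ and satisfy $\|w_i\|=O(\delta_i)$. The vectors $x_i-w_i$ vanish on $Y$ and satisfy (10). Because $w_i(X_j)=0$, the derivative of the sum in (11) in the direction $w_i$ equals
$$\sum_{j\leqslant k}\ \sum_{X_j}w_i\ln\frac{x}{\varepsilon_{j,i}\,a}.$$
By (10), this is $o(\delta_i)$ uniformly for $x$ on the segment between $x_i-w_i$ and $x_i$. Also $\kappa(x_i)=\delta_i\kappa(b)+o(\delta_i)$. Therefore
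$$G(x_i-w_i)=G(x_i)-\delta_i\kappa(b)+o(\delta_i)>0$$
for large $i$, and $x_i$ can be replaced by $x_i-w_i$. This proves the claim.

Fix a stage in which all $x_i$ vanish on $Y$. Let $V_j$ be the space of the elements of $\mathcal N$ supported by $X_0\cup\dots\cup X_j$, and let $V_{-1}=\{0\}$. Choose a complement $E_j$ of $V_{j-1}$ in $V_j$. Restriction to $X_j$ is injective on $E_j$. Write $x_i=\sum_j\varepsilon_{j,i}\,\xi_{j,i}$ with $\xi_{j,i}\in E_j$. On $X_j$,
$$\xi_{j,i}=\frac{x_i}{\varepsilon_{j,i}}-\sum_{l>j}\frac{\varepsilon_{l,i}}{\varepsilon_{j,i}}\,\xi_{l,i}.$$
By (10) and downward induction on $j$, the vectors $\xi_{j,i}$ converge to some $\xi_j\in E_j$ that equals $a$ on $X_j$. In particular $\xi_0=u$.

For $y=(t_1,\dots,t_k,\eta_0,\dots,\eta_k)\in\mathbb R^k\times E_0\times\dots\times E_k$ put
$$x(y)=\sum_{j=0}^k(t_1\cdots t_j)^2(\xi_j+\eta_j),$$
the empty product being $1$. Then $x(0)=u$, and $x_i=x(y_i)$ for a sequence $y_i\to0$. For $z\in X_j$,
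$$x(y)(z)=(t_1\cdots t_j)^2\,a(z)\,q_z(y)$$
with a polynomial $q_z$ satisfying $q_z(0)=1$. Put $q_z=1$ for $z\in Y$. For small $y$ with all $t_j\neq0$, (9) follows from (11) and $x(y)(X_j)=0$. It extends to all small $y$ by continuity.

The number of variables is $k+\dim V_k\leqslant k+|W|-(k+1)<N$. Each $X_j$ has at least two elements because $a(X_j)=\xi_j(X_j)=0$. Hence the degrees are at most $2k+1<N$. □

The second lemma is a one-sided effective Łojasiewicz inequality. Inequalities of this kind, and their derivation from Fact 2.5 by means of a polar curve, are due to Gabrielov [7]. The version needed here is proved in full.

**Lemma 6.2.** Let $N\geqslant2$ and $\Gamma=\sum_{i=1}^Np_i\ln q_i$, where $p_i$ and $q_i$ are real polynomials of degree at most $N$ in $n\leqslant N$ variables and $q_i(0)=1$. If $\Gamma$ takes positive values arbitrarily close to $0$, then
$$\limsup_{y\to0}\ \Gamma(y)/\|y\|^L>0\qquad\text{for }L=2^{9N^2}.$$

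*Proof.* One has $\Gamma(0)=0$, and the assertion is clear if $\nabla\Gamma(0)\neq0$. So let $\nabla\Gamma(0)=0$.

Consider $\nabla\Gamma(y)-\tau Ay$ for small $y\neq0$, real $\tau\neq0$ and symmetric positive definite matrices $A$. Its derivative with respect to $A$ is onto $\mathbb R^n$. By the parametric Sard theorem, $A$ can be fixed so that $0$ is a regular value of
$$\Phi(y,\tau)=\nabla\Gamma(y)-\tau Ay$$
on the set where $y$ is small and nonzero and $\tau\neq0$.

Near the origin, $\Gamma$ has no critical point with a positive value. Otherwise Fact 2.4 would give an arc of such points issuing from $0$, along which $\Gamma$ would be both constant and positive. Thus the maximum of $\Gamma$ over a small ellipsoid $\langle y,Ay\rangle\leqslant\rho$, which is positive, is attained at a boundary point where $\Phi(y,\tau)=0$ with $\tau>0$. These $\tau$ stay bounded as $\rho\downarrow0$, since $\nabla\Gamma(y)=O(\|y\|)$. Hence some point $(0,\tau_0)$ lies in the closure of $\{\Phi=0,\ \tau>0,\ \Gamma>0\}$. Let $\gamma(s)=(y(s),\tau(s))$ be an arc in this set given by Fact 2.4.

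After a real analytic change of the parameter, one coordinate of $y(s)$ equals $\pm s^e$ with $e\geqslant1$. After dividing the exponents in the power series of $\gamma$ by their greatest common divisor, they may be assumed coprime. The extension of $\gamma$ to small complex $s$ is then injective. Indeed, $\gamma(s')=\gamma(s)$ forces $s'=\zeta s$ with $\zeta^e=1$, and for each such $\zeta\neq1$ the function $\gamma(\zeta s)-\gamma(s)$ has an isolated zero at $0$.

Write $\Gamma(y(s))=cs^l+O(s^{l+1})$ with $c>0$ and $l\geqslant1$. For small $\varepsilon\neq0$, the equation $\Gamma(y(s))=\varepsilon$ has $l$ distinct nonzero complex roots tending to $0$. They give $l$ distinct solutions of the system
$$\Phi(y,\tau)=0,\qquad\Gamma(y)-\varepsilon=0 \tag{12}$$
that converge to $(0,\tau_0)$.

These solutions are isolated. For small real $s>0$, the derivative of $\Phi$ at $\gamma(s)$ has rank $n$. Its kernel is spanned by $\gamma'(s)$, on which the derivative of $\Gamma$ is nonzero. So the Jacobian determinant of (12) at $\gamma(s)$ is nonzero for these $s$. Being holomorphic in $s$, it is nonzero for all small complex $s\neq0$.

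The functions $1/(q_1\cdots q_N),\ \ln q_1,\dots,\ln q_N$ and the system (12) satisfy the assumptions of Fact 2.5, with $r=N+1$, $\Delta=2N^2$ and at most $N+1$ variables. Since $8N^4(N+1)\leqslant(2N)^5\leqslant2^{5N}$,
$$l\leqslant2^{N(N+1)/2}\big(8N^4(N+1)\big)^{N+1}\leqslant2^{11N(N+1)/2}\leqslant L .$$
As $\|y(s)\|=O(s)$, the ratio $\Gamma(y(s))/\|y(s)\|^L$ is bounded below by a positive number for small $s>0$. □

*Proof of Theorem 3.2.* A local maximizer is a maximizer of every order. Conversely, suppose that $u\neq0$ is a maximizer of order $L$ but not a local maximizer. Then $N\geqslant2$, $G(u)=0$, and Lemma 6.1 applies. By Lemma 6.2, there are $c>0$ and nonzero $y_i\to0$ with $G(x(y_i))\geqslant c\|y_i\|^L$. Since $\|x(y_i)-u\|=O(\|y_i\|)$, this contradicts the maximality of order $L$. □
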